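# Beyond 1 − 1/e: Approximation Schemes and Sublinear Time for Submodular Maximization with Quadratic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under a cardinality constraint $k$ when the marginal gains are quadratic forms $u_i^\top h(S)u_i$ in given vectors $u_1,\dots,u_n\in\mathbb R^d$. Liu, Qin, Song, Wang and Zhao introduced this model and obtained value $(1-1/e)\mathrm{OPT}-O(\epsilon k)$ in time $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$.

First, we remove both the factor $1-1/e$ and the additive error. A deterministic algorithm obtains $(1-\epsilon)\mathrm{OPT}$ in time linear in $n$ for fixed $d$ and $\epsilon$, uniformly in $k$. Second, for normalized embeddings of any dimension, we obtain the earlier guarantee in time $\widetilde O(\epsilon^{-2}n+\min\{k,\epsilon^{-2}\}d^2)$, and value $\mathrm{OPT}-\epsilon k$ in time $(en/k)^{O(1/\epsilon^2)}nd^2$. Third, we prove an unconditional lower bound for each of these three guarantees.

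## 1 Introduction

Many selection tasks, from summarizing a corpus to placing sensors, have diminishing returns. They are modeled by maximizing a monotone submodular function $f$ over the $k$-element subsets of $[n]$. Greedy selection achieves a $1-1/e$ fraction of the optimum $\mathrm{OPT}$ [NWF78]. A larger constant needs exponentially many value queries [NW78], and it is NP-hard to achieve for coverage functions [Fei98]. Most later work therefore keeps this ratio and reduces the running time.

Liu, Qin, Song, Wang and Zhao [LQS+23] do so through a *quadratic embedding*. The gain of adding $i$ to $S$ is $u_i^\top h(S)u_i$, where $u_i\in\mathbb R^d$ is given and the matrix $h(S)$ is available on request. Their main theorem states a running time of $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$ and the guarantee
$$f(S)\ge(1-1/e)\mathrm{OPT}-(2-1/e)\epsilon k$$
with probability $1-\delta$. In that work the embedding is a device for evaluating greedy steps quickly. We show that it also restricts $f$ enough to change the achievable ratio.

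**Our Results.** Our main theorem assumes only that the embedding is given. It needs no norm bound, and $h(S)$ need not be positive semidefinite (PSD).

**Theorem 1.1** (Main result, informal version of Theorem 7.4). *For a monotone submodular function with a $d$-dimensional quadratic embedding, a deterministic algorithm finds a feasible set $S$ with $f(S)\ge(1-\epsilon)\mathrm{OPT}$ in time*
$$n\cdot\mathrm{poly}(d/\epsilon)+k\cdot(2d/\epsilon)^{O(d^2)}+2^{\mathrm{poly}(d/\epsilon)}.$$

This bound is exponential in $d$. For large $d$ we give two algorithms with polynomial dependence on $d$. Their guarantees are additive, so we fix the scale: an embedding is *normalized* if $\|u_i\|_2\le1$ and $\|h(S)\|_F\le1$.

**Theorem 1.2** (Informal version of Theorems 8.2 and 7.7). *For a normalized embedding, randomized algorithms achieve the following with probability $1-\delta$.*

* *(a) Value $(1-1/e)\mathrm{OPT}-\epsilon k$ in time $\widetilde O(\epsilon^{-2}n+\min\{k,\epsilon^{-2}\}d^2)$.*
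* *(b) Value $\mathrm{OPT}-\epsilon k$ in time $(en/k)^{O(\min\{k,\epsilon^{-2}\})}\,nd^2\log^2(2/\delta)$.*

Up to logarithms, part (a) improves every term in the running time of [LQS+23]. The whole run costs about as much as one of the $k$ queries to their data structure. It is sublinear in the input size $nd$ when $\epsilon^{-2}\ll d\ll\epsilon^2n$.

**Theorem 1.3** (Informal version of Theorems 9.1 and 9.2). *Fix $\gamma\in(0,1/e]$. The following hold for randomized algorithms.*

* *Ratio $1-1/e+\gamma$ needs $2^{\Omega(d^2)}$ calls to $h$.*
* *For normalized embeddings, value $(1-1/e+\gamma)\mathrm{OPT}-\epsilon k$ needs $(n/k)^{\Omega(\min\{k,\epsilon^{-2}\})}$ calls.*
* *For normalized embeddings, value $(1-1/e)\mathrm{OPT}-\epsilon k$ needs $\Omega(n\min\{d,\epsilon^{-2}\})$ time.*

So the factor $(2d/\epsilon)^{O(d^2)}$ in Theorem 1.1 is optimal up to a logarithm in the exponent. The exponent in Theorem 1.2(b) is optimal up to a constant. The term $\epsilon^{-2}n$ in Theorem 1.2(a) is optimal up to logarithms when $d\ge\epsilon^{-2}$.

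**Roadmap.** Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 outlines the ideas. Section 5 analyzes exhaustive search, and Section 6 collects known tools. Section 7 gives the two approximation schemes. Section 8 gives the sublinear-time algorithm, Section 9 proves the lower bounds, and Section 10 concludes.

## 2 Related Work

**Fast submodular maximization.** Threshold greedy reaches ratio $1-1/e-\epsilon$ with nearly linearly many value queries [BV14]. Stochastic greedy reaches it in expectation with $O(n\log(1/\epsilon))$ queries [MBK+15], and $O(n/\epsilon)$ queries suffice deterministically [Kuh21, LFKK22]. See [Ter26] for recent progress on matroid constraints. In our model an exact marginal gain costs $O(d^2)$ time. Combining stochastic greedy with the sampling estimator of [CHW12] would give time $\widetilde O(\epsilon^{-2}n+kd^2)$ and a guarantee in expectation. Theorem 1.2(a) holds with high probability, and its number of calls to $h$ is bounded independently of $k$.

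**Low-dimensional objectives.** Badanidiyuru, Kleinberg and Lee [BKL12] give a $(1-\epsilon)$-approximation for maximum coverage in bounded VC-dimension. Its running time is exponential in $k$, and they show that polynomial dependence on $k$ would imply P = NP. Mittal and Schulz [MS13] give approximation schemes for objectives that are functions of a few linear forms. A function with a quadratic embedding need not have that form (Section 3.3). We know of no earlier algorithm that beats $1-1/e$ by a constant for all $k$ in the model of [LQS+23].

**Gradients of low complexity.** Chatterjee and Dembo [CD16] and Eldan [Eld18] show that functions on the cube with a small set of gradients admit mean-field approximations. Our Theorem 7.1 is in the same spirit. It compares two individual sets, with an error that depends on neither $n$ nor $d$.

**Sampling and multiplicative weights.** Clarkson, Hazan and Woodruff [CHW12] combine $\ell_2$ sampling with a quadratic weight update to train classifiers in sublinear time. We use both devices. Streeter and Golovin [SG08] use one experts algorithm for each greedy step, whereas we run a single one across all steps.

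## 3 Preliminary

### 3.1 Notations

We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $\Delta_f(i|S)=f(S+i)-f(S)$. The function $f$ is *monotone* if these gains are nonnegative. It is *submodular* if $\Delta_f(i|T)\le\Delta_f(i|S)$ whenever $S\subseteq T$ and $i\notin T$.

The vector $m(S)\in\mathbb R^n$ has coordinates $m_i(S)=\Delta_f(i|S)$, which vanish for $i\in S$. An unlabeled norm is Euclidean. The notation $\widetilde O$ hides powers of $\log(2n/(\epsilon\delta))$.

### 3.2 Goal

Throughout, $1\le k\le n$, $f(\emptyset)=0$ and $\epsilon,\delta\in(0,1)$. Let $S^*$ attain $\mathrm{OPT}=\max_{|S|=k}f(S)$. An algorithm must output a set of size at most $k$. Unless we say otherwise, $f$ is monotone and submodular. Then every set $S$ satisfies
$$\sum_{i\in S^*}m_i(S)\ge f(S\cup S^*)-f(S)\ge\mathrm{OPT}-f(S).\tag{1}$$

### 3.3 Representation of $f(S)$

**Definition 3.1** (Quadratic embedding, [LQS+23]). Vectors $u_1,\dots,u_n\in\mathbb R^d$ and a map $h:2^{[n]}\to\mathbb R^{d\times d}$ form a *quadratic embedding* of $f$ if $\Delta_f(i|S)=u_i^\top h(S)u_i$ whenever $i\notin S$.

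The vectors are stored in an array. One *call* returns $h(S)$ and is charged $O(d^2)$ time. We use a unit-cost real RAM with floor and uniform random numbers. Summing increments evaluates $f(S)$ with $|S|$ calls.

The main theorem of [LQS+23] states no norm bound, but its data structure assumes bounded vectors and queries of norm at most one. We therefore compare additive guarantees on normalized embeddings.

As in [LQS+23], we flatten matrices. Put $D=d^2$, $v_i=\mathrm{vec}(u_iu_i^\top)$ and $g(S)=\mathrm{vec}(h(S))$. Then
$$\Delta_f(i|S)=\langle v_i,g(S)\rangle\qquad\text{for all } i\notin S.\tag{2}$$
We write $v(S)=\sum_{i\in S}v_i$ for a set $S$, and $v(x)=\sum_ix_iv_i$ for a vector $x$.

**Definition 3.2** (Unit linear embedding). A set function has a *unit linear embedding* if (2) holds for some vectors with $\|v_i\|\le1$ and $\|g(S)\|\le1$.

A normalized quadratic embedding gives a unit linear embedding.

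For an example, let $y$ and all $u_i$ be unit vectors, and let $f(S)=1-\prod_{i\in S}(1-\langle u_i,y\rangle^2)$. This function has the embedding $h(S)=(1-f(S))yy^\top$. Any nonnegative combination of such functions over different $y$ also has an embedding of dimension $d$.

Even here, $f(S)$ is not determined by $v(S)$. For $y=e_1$, the pairs $\{e_1,e_2\}$ and $\{(e_1\pm e_2)/\sqrt2\}$ have the same $v(S)$, but their values are $1$ and $3/4$.

## 4 Technique Overview

**The sum nearly determines the value.** Equation (2) says nothing about $\langle v_i,g(S)\rangle$ for $i\in S$, which is why $v(S)$ does not determine $f(S)$. We interpolate between two sets by product distributions and control these missing terms with Bessel's inequality. For a unit embedding their total effect is $O(\sqrt k)$. It then suffices to guess the mean $v(S^*)/k$ and find any set with nearly that mean.

**Creating a normalization.** A general embedding can be badly scaled. We spend an $O(\epsilon)$ fraction of the budget to make all remaining gains $O(\mathrm{OPT}/(\epsilon k))$. We then find at most $D$ elements whose vectors span the others with bounded coefficients, and we *never select them*. Equation (2) always applies to these elements, so their gains serve as bounded coordinates for $g(S)$.

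**Greedy selection in few rounds.** For ratio $1-1/e$, we draw batches of elements from a multiplicative weights distribution. The weights are updated with the gains measured *after* a batch is added. By submodularity these are lower bounds on the gains available during the batch, so the regret bound also pays for overlaps inside a batch.

## 5 Benchmark: Exhaustive Search

For small $k$, our main algorithm ends with an exhaustive search on a small ground set. The embedding lets this search make few calls.

**Theorem 5.1.** *For $E\subseteq[n]$, the values of $f$ on all subsets of $E$ of size at most $k$ can be computed in time $(|E|+1)^{k+1}\mathrm{poly}(D,k)$ with at most $k\binom{D+k}{k}$ calls.*

*Proof.* Process the sets $T$ by increasing size, and within each size by increasing sum of indices. Suppose some $i\in T$ satisfies $v_i=\sum_j\alpha_jv_j$, where $j$ ranges over the elements of $E\setminus T$ smaller than $i$. Then (2) gives
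$$f(T)=f(T-i)+\sum_j\alpha_j\big(f(T-i+j)-f(T-i)\big),$$
and every value on the right is already known. If there is no such $i$, call $T$ *free* and evaluate it with at most $k$ calls.

To count the free sets $T$, scan $E$ in increasing order. Let $W$ be the span of the vectors of the scanned elements outside $T$. If $v_i\in W$, then $i\notin T$ is forced. Otherwise there are two branches: either $i$ joins $T$, or $\dim W$ grows by one. No branching remains after $k$ steps of the first kind or $D$ steps of the second. By Pascal's rule there are at most $\binom{D+k}{k}$ outcomes. ∎

## 6 Tools from Previous Works

We use four known tools. Appendix A proves them in the exact forms stated here.

**Lemma 6.1** (Barycentric spanner, [AK08]). *Given $E\subseteq[n]$, a deterministic algorithm finds, in time $(|E|+1)\mathrm{poly}(D)$, a set $B\subseteq E$ with $|B|\le D$ and vectors $c_i\in[-2,2]^B$ such that $v_i=\sum_{b\in B}c_{i,b}v_b$ for all $i\in E$.*

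We call $B$ a *spanner* of $E$.

**Lemma 6.2** (Estimating the optimum, [Kuh21]). *With $n$ calls and $O(nd^2)$ time, a deterministic algorithm finds $\Gamma$ with $\mathrm{OPT}\le\Gamma\le4\,\mathrm{OPT}$.*

**Lemma 6.3** ($\ell_2$ sampling, [CHW12]). *Let the embedding be normalized. After one call to $h(S)$ and $O(d^2)$ time, we can draw independent copies of a random vector $X\in\mathbb R^n$ with $\mathbb EX=m(S)$ and $\mathbb EX_i^2\le1$ for all $i$. Drawing a copy implicitly, and reading any one coordinate of it, take $O(1)$ time.*

*Hence $m_i(S)$ can be estimated within $a\in(0,2]$, with failure probability $\xi\le1/2$, in time $O(a^{-2}\log(1/\xi))$.*

**Lemma 6.4** (Multiplicative weights, after [CHW12]). *Let $Y_1,\dots,Y_N\in\mathbb R^n$ be drawn in sequence. Conditioned on everything that precedes the draw of $Y_t$, suppose that $Y_t$ has mean $\mu_t$ and that each coordinate has second moment at most $1$. For $\lambda>0$ define*
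$$W_{1,i}=1,\qquad W_{t+1,i}=W_{t,i}(1+\lambda Y_{t,i}+\lambda^2Y_{t,i}^2),\qquad p_t=W_t/\|W_t\|_1.$$
*If $N\ge\lambda^{-2}\ln(4n/\delta)$, then with probability at least $1-\delta/2$,*
$$\sum_{t=1}^N\langle p_t,\mu_t\rangle\ge\max_i\sum_{t=1}^N\mu_{t,i}-4\lambda N.$$

## 7 Data Structures and Main Algorithm

Section 7.1 proves the structural inequality, and Section 7.2 turns it into a data structure. Section 7.3 shrinks the ground set. Section 7.4 proves the main theorem, and Section 7.5 gives the variant for large $d$.

### 7.1 Sets with Close Sums Have Close Values

**Theorem 7.1.** *Let $f$ be any set function with a unit linear embedding. For all sets $S,T$ of size at most $k$,*
$$|f(T)-f(S)|\le\|v(T)-v(S)\|+\pi\sqrt k.$$

*Proof.* Let $F(x)=\mathbb Ef(R)$ be the multilinear extension [CCPV11], where $R$ contains each element $i$ independently with probability $x_i$. Fix $t\in(0,1)$ and take $x=x(t)=(1-t)\mathbf 1_S+t\mathbf 1_T$. Put $\bar g=\mathbb Eg(R)$. For $i\in S\triangle T$ define
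$$\chi_i=\frac{\mathbf 1[i\in R]-x_i}{\sqrt{x_i(1-x_i)}},\qquad \hat g_i=\mathbb E[\chi_i\,g(R)].$$
The variables $\chi_i$ are orthonormal. Bessel's inequality, applied to each coordinate of $g(R)$, gives
$$\sum_{i\in S\triangle T}\|\hat g_i\|^2\le\mathbb E\|g(R)\|^2\le1.\tag{3}$$

We have $\mathbf 1[i\notin R]/(1-x_i)=1-\sqrt{x_i/(1-x_i)}\,\chi_i$. By independence and (2),
$$\partial_iF(x)=\mathbb E[\Delta_f(i|R)\mid i\notin R]=\langle v_i,\bar g\rangle-\sqrt{\frac{x_i}{1-x_i}}\,\langle v_i,\hat g_i\rangle.$$

Now $\frac{d}{dt}F(x(t))=\sum_{i\in T\setminus S}\partial_iF-\sum_{i\in S\setminus T}\partial_iF$. In the first sum $x_i=t$, and in the second $x_i=1-t$. By (3) and Cauchy–Schwarz, the sum of $\|\hat g_i\|$ over either index set is at most $\sqrt k$. Therefore
$$\Big|\frac{d}{dt}F(x(t))-\langle v(T)-v(S),\bar g\rangle\Big|\le\sqrt k\left(\sqrt{\frac t{1-t}}+\sqrt{\frac{1-t}t}\right)=\sqrt{\frac k{t(1-t)}}.$$
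Finally, use $\|\bar g\|\le1$ and integrate, noting that $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

### 7.2 Mean Matching Data Structure

The data structure MM stores the vectors $v_i$ and never calls $h$. A query runs a Frank–Wolfe type iteration [FW56]. It then applies pipage rounding [AS04] with a concave potential, as in [HO14].

**Theorem 7.2** (Guarantee of MM). *Let $f$ be any set function on $E$ with a unit linear embedding of dimension at most $D$. Let $\eta\in(0,1)$ and $\eta^{-2}\le k\le|E|$. For $\|y\|\le1$, a deterministic procedure $\mathrm{Query}(y)$ runs in time $O(|E|D/\eta^2)$ and returns a $k$-element set $S\subseteq E$ such that*
$$f(S)\ge f(T)-8\eta k$$
*for every $k$-element set $T\subseteq E$ with $\|v(T)/k-y\|\le\eta$.*

*Proof.* Let $J=\lceil4/\eta^2\rceil$ and $r_0=0$. For $j=1,\dots,J$, use linear-time selection to find a $k$-element set $T_j$ minimizing $\langle r_{j-1},v(T_j)\rangle$. Put $z_j=v(T_j)/k-y$ and $r_j=r_{j-1}+z_j$.

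Fix $T$ as in the statement. The choice of $T_j$ gives $\langle r_{j-1},z_j\rangle\le\eta\|r_{j-1}\|$, and we have $\|z_j\|\le2$. Hence $\|r_j\|^2\le(\|r_{j-1}\|+\eta)^2+4$. By induction, $\|r_j\|\le j\eta+2\sqrt j$.

The point $x=\frac1J\sum_j\mathbf 1_{T_j}$ therefore satisfies $\|v(x)/k-y\|=\|r_J\|/J\le2\eta$. So $\|v(x)-v(T)\|\le3\eta k$.

We round $x$ using the potential
$$\Psi(x')=\|v(x')-v(x)\|^2+2\sum_ix'_i(1-x'_i).$$
Start at $x'=x$, where $\Psi\le2k$. The coordinates of $x'$ sum to $k$, so a nonintegral $x'$ has two fractional coordinates $i,j$. Along the direction $e_i-e_j$, the potential is a quadratic with leading coefficient $\|v_i-v_j\|^2-4\le0$. One endpoint of the feasible segment therefore has no larger potential, and we move there.

Each move makes another coordinate integral. It costs $O(D)$ time if we maintain $v(x')-v(x)$. We end at a $k$-element set $S$ with $\|v(S)-v(x)\|\le\sqrt{2k}$. Theorem 7.1 and $\sqrt k\le\eta k$ give
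$$f(S)\ge f(T)-3\eta k-(\pi+\sqrt2)\sqrt k\ge f(T)-8\eta k.\qquad∎$$

### 7.3 Pruning the Ground Set

Suppose each $i\in E$ has a vector $c_i\in[-2,2]^B$, where $|B|\le D$. For $\sigma\in(0,1]$, the procedure $\mathrm{Prune}(E,\sigma)$ groups the elements into cells by the coordinatewise value of $\lfloor c_i/\sigma\rfloor$. It keeps $k$ elements of each cell, or the whole cell if it is smaller. It takes $O(|E|D+(6/\sigma)^D)$ time and keeps at most $k(6/\sigma)^D$ elements.

**Lemma 7.3.** *Let $E\subseteq V$ and $E'=\mathrm{Prune}(E,\sigma)$. Suppose $\varphi:2^V\to\mathbb R$ satisfies*
$$|\varphi(S+i)-\varphi(S+j)|\le\Lambda\|c_i-c_j\|_\infty$$
*for all $S\subseteq V$ with $|S|<k$ and all $i,j\in E\setminus S$. Then for each $T\subseteq V$ with $|T|\le k$ there is a set $T'\subseteq(V\setminus E)\cup E'$ with $|T'|=|T|$ and $\varphi(T')\ge\varphi(T)-k\Lambda\sigma$.*

*Proof.* Suppose $T$ contains a discarded element $i$. Its cell has $k$ kept elements, so one of them, $j$, is outside $T$. Replacing $i$ by $j$ loses at most $\Lambda\sigma$. At most $k$ replacements are needed. ∎

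### 7.4 A Linear-Time Approximation Scheme

Set $\theta=\epsilon/3$, $\eta=\theta^2/(68D)$ and $k_0=2/\eta^2$. Note that $k_0=O((d/\epsilon)^4)$.

**Algorithm 1** (used when $k\ge k_0$).

1. Compute $\Gamma$ by Lemma 6.2. If $\Gamma=0$, return $\emptyset$. Otherwise set $\tau=\Gamma/(\theta k)$.
2. Start with $A=\emptyset$. Scan $[n]$ once, and add $i$ to $A$ whenever $\Delta_f(i|A)>\tau$.
3. Compute a spanner $B$ of $[n]\setminus A$ with coefficients $c_i$. Set $E=[n]\setminus(A\cup B)$, $k'=\min\{k-|A|,|E|\}$ and $E'=\mathrm{Prune}(E,\eta)$.
4. Store the vectors $c_i/(2\sqrt D)$ for $i\in E'$ in MM, with cardinality $k'$ and accuracy $\eta$.
5. For each $y\in(\eta/\sqrt D)\mathbb Z^B$ with $\|y\|_\infty\le1/\sqrt D$, evaluate $f(A\cup\mathrm{Query}(y))$. Return the best of these sets.

**Algorithm 2** (used when $k<k_0$).

1. Set $E_0=[n]$. For $\ell=1,\dots,k$, compute a spanner $B_\ell$ of $E_{\ell-1}$ and set $E_\ell=E_{\ell-1}\setminus B_\ell$.
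2. Compute a spanner $B$ of $E_k$ with coefficients $c_i$. Set $E'=\mathrm{Prune}(E_k,\epsilon/(2D^2k))$.
3. Using Theorem 5.1, return the best $k$-element subset of $K=B_1\cup\dots\cup B_k\cup E'$.

**Theorem 7.4** (Formal version of Theorem 1.1). *Let $f$ be monotone and submodular, with a $d$-dimensional quadratic embedding. For every $k$ and $\epsilon$, a deterministic algorithm returns $S$ with $|S|\le k$ and $f(S)\ge(1-\epsilon)\mathrm{OPT}$. It makes at most $2n+k(2d/\epsilon)^{O(d^2)}$ calls and runs in time*
$$n\cdot\mathrm{poly}(d/\epsilon)+k(2d/\epsilon)^{O(d^2)}+(2d/\epsilon)^{O(d^6/\epsilon^4)}.$$
*The last term is absent when $k\ge k_0$.*

The theorem follows from the next two lemmas.

**Lemma 7.5** (Large $k$). *For $k\ge k_0$, Algorithm 1 has the guarantees of Theorem 7.4.*

*Proof.* We may assume $\Gamma>0$. We will use that $k\ge k_0$ implies $k\ge4D/\theta^2\ge36D$.

*Small gains.* If $|A|$ ever reached $\lceil\theta k\rceil\le k$, we would have $f(A)>\theta k\tau\ge\mathrm{OPT}$, which is impossible. So $|A|<\theta k$. By submodularity, after step 2,
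$$0\le\Delta_f(i|S)\le\tau\qquad\text{for all }S\supseteq A\text{ and }i\notin S.\tag{4}$$
Since $n\ge k$, we also have $k'\ge k-|A|-D\ge k/2\ge\eta^{-2}$.

*A good solution avoids $B$.* Write $f(S^*)$ as a sum of $k$ increments in any order. Let $S'$ consist of the $k-|A|$ elements with the largest increments. By submodularity, $f(S')$ is at least the sum of these increments, so $f(S')\ge(1-\theta)\mathrm{OPT}$.

By (4), deleting the elements of $B$ from $A\cup S'$ loses at most $D\tau\le4D\,\mathrm{OPT}/(\theta k)\le\theta\,\mathrm{OPT}$. Pad $S'\cap E$ to a $k'$-element set $T\subseteq E$. Then $f(A\cup T)\ge(1-2\theta)\mathrm{OPT}$.

*A unit embedding.* Define $\varphi(S)=f(A\cup S)-f(A)$ for $S\subseteq E$. No element of $B$ lies in $A\cup S$. Hence, for $i\in E\setminus S$, equation (2) gives
$$\Delta_\varphi(i|S)=\langle c_i,g'(S)\rangle,\qquad g'(S):=\big(\Delta_f(b|A\cup S)\big)_{b\in B}\in[0,\tau]^B.\tag{5}$$
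So $\varphi/(2D\tau)$ has a unit linear embedding, with vectors $c_i/(2\sqrt D)$ and $g'(S)/(\sqrt D\tau)$.

*Correctness.* By (5), Lemma 7.3 applies with $V=E$ and $\Lambda=D\tau$. It gives a $k'$-element set $T'\subseteq E'$ with $\varphi(T')\ge\varphi(T)-\eta D\tau k$.

The mean of the vectors $c_i/(2\sqrt D)$ over $T'$ has all coordinates in $[-1/\sqrt D,1/\sqrt D]$. Rounding it toward zero gives a grid point $y$ of step 5 within distance $\eta$. For $S=\mathrm{Query}(y)$, Theorem 7.2 gives $\varphi(S)\ge\varphi(T')-16\eta D\tau k$.

Since $\tau k\le4\,\mathrm{OPT}/\theta$, the two losses total at most $68\eta D\,\mathrm{OPT}/\theta=\theta\,\mathrm{OPT}$. Thus $f(A\cup S)\ge(1-3\theta)\mathrm{OPT}$. Every candidate has size $|A|+k'\le k$.

*Cost.* Steps 1–3 make $2n$ calls and take time $n\cdot\mathrm{poly}(D)+O((6/\eta)^D)$. There are at most $(3/\eta)^D$ grid points. Each needs at most $k$ calls and $O(k(6/\eta)^DD/\eta^2)$ time. ∎

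**Lemma 7.6** (Small $k$). *For $k<k_0$, Algorithm 2 has the guarantees of Theorem 7.4.*

*Proof.* Let $|S|<k$. The sets $B_1,\dots,B_k$ are disjoint, so some $B_\ell$ misses $S$. For $b'\in B_\ell$ we then have $\langle v_{b'},g(S)\rangle=\Delta_f(b'|S)\in[0,\mathrm{OPT}]$.

Every $b\in B$ lies in $E_{\ell-1}$, and $B_\ell$ is a spanner of that set. Hence $|\langle v_b,g(S)\rangle|\le2D\,\mathrm{OPT}$, even if $b\in S$. For $i,j\in E_k\setminus S$ it follows that
$$|f(S+i)-f(S+j)|=\Big|\sum_{b\in B}(c_{i,b}-c_{j,b})\langle v_b,g(S)\rangle\Big|\le2D^2\,\mathrm{OPT}\cdot\|c_i-c_j\|_\infty.$$
Apply Lemma 7.3 with $V=[n]$, $E=E_k$ and $T=S^*$. It shows that $K$ contains a $k$-element set of value at least $(1-\epsilon)\mathrm{OPT}$.

The spanners take time $nk\cdot\mathrm{poly}(D)=n\cdot\mathrm{poly}(d/\epsilon)$. We have $|K|\le kD+k(12D^2k/\epsilon)^D=(2d/\epsilon)^{O(D)}$. By Theorem 5.1, step 3 takes time $(2d/\epsilon)^{O(Dk_0)}$ and makes at most $k(k+1)^D=k(2d/\epsilon)^{O(D)}$ calls. ∎

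### 7.5 An Extension: An Exponent Independent of the Dimension

For normalized embeddings we replace the grid by means of small samples. This uses Maurey's sampling argument (see [Bar15]) and exhaustive sampling [AKK99].

**Theorem 7.7** (Formal version of Theorem 1.2(b)). *Let $f$ be any set function with a normalized quadratic embedding; it need not be monotone or submodular. With probability at least $1-\delta$, a randomized algorithm returns a $k$-element set $S$ with $f(S)\ge\mathrm{OPT}-\epsilon k$. It makes at most*
$$Q=(en/k)^{O(\min\{k,\epsilon^{-2}\})}\log^2(2/\delta)$$
*calls and runs in time $O(Qnd^2)$.*

*Proof.* Let $\eta=\epsilon/10$. If $k<\eta^{-2}$, evaluate all $\binom nk\le(en/k)^k$ sets of size $k$. Otherwise let $s=\lceil4/\eta^2\rceil$.

In one *trial*, draw $\lceil4sn/k\rceil$ independent uniform elements of $[n]$. For every choice of $s$ positions in this sequence, let $y$ be the mean of the corresponding vectors $v_i$, and record $\mathrm{Query}(y)$. A trial records at most $(5en/k)^s$ sets.

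For the analysis, extend the sequence indefinitely. Its $s$-th element from $S^*$ has expected position $sn/k$. By Markov's inequality, this element falls inside the trial with probability at least $3/4$.

The first $s$ elements from $S^*$ are independent and uniform in $S^*$. The mean $y$ of their vectors satisfies $\mathbb E\|y-v(S^*)/k\|^2\le1/s\le\eta^2/4$. So $\|y-v(S^*)/k\|\le\eta$ with probability at least $3/4$. By Theorem 7.2, a trial records a set of value at least $\mathrm{OPT}-8\eta k$ with probability at least $1/2$.

Run $\lceil\log_2(2/\delta)\rceil$ trials, so that one succeeds with probability at least $1-\delta/2$. Let $M$ be the number of recorded sets. For each of them, $f(S)/k$ is an average of $k$ increments in $[-1,1]$, and one call reveals any one increment.

By Hoeffding's inequality, sampling $O(\eta^{-2}\log(4M/\delta))$ increments per set estimates all $M$ values within $\eta k$, with probability at least $1-\delta/2$. The set with the best estimate then has value at least $\mathrm{OPT}-10\eta k$. Each query to MM costs $O(nd^2/\eta^2)$, which gives the time bound. ∎

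## 8 Greedy Selection in Sublinear Time

In this section the embedding is normalized, so $m(S)\in[0,1]^n$ and $\mathrm{OPT}\le k$. Set
$$\lambda=\epsilon/12,\qquad L=\lceil\lambda^{-2}\ln(4n/\delta)\rceil.$$

### 8.1 Selecting One Element

**Lemma 8.1.** *Suppose the sampler of Lemma 6.3 has been built for $S$. Let $p$ be a distribution on $[n]$ and let $\xi\in(0,1/2]$. A procedure $\mathrm{Select}(p,S,\xi)$ runs in time $O(n+\lambda^{-2}\log(1/\xi)\log(n/\xi))$. With probability at least $1-\xi$, it returns $i$ with $m_i(S)\ge\langle p,m(S)\rangle-8\lambda$.*

*Proof.* Write $m=m(S)$ and $a_j=2^j\lambda$. Let $J$ be the least index with $a_J\ge1$. Build an alias table for $p$ in $O(n)$ time.

At each level $j=0,\dots,J$, draw $\lceil3^j\ln(2/\xi)\rceil$ elements from $p$. For each distinct element $i$ drawn at that level, estimate $m_i$ within $a_j$, with failure probability $\xi2^{-j-2}/n$. Its *score* is the estimate minus $a_j$. Return an element with the highest score over all levels.

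Level $j$ costs $O((3/4)^j\lambda^{-2}\log(1/\xi)(j+\log(n/\xi)))$. Summing over $j$ gives the time bound.

For correctness, let $I\sim p$ and $Z=m_I-\langle p,m\rangle+8\lambda$. Then $\mathbb EZ=8\lambda$ and $Z<2\le2a_J$. Considering the largest $j$ with $Z\ge2a_j$, if there is one, shows that
$$Z\le2\lambda+\sum_{j=0}^J2a_j\mathbf 1[Z\ge2a_j].$$
If $\Pr[Z\ge2a_j]<3^{-j}$ for all $j$, then $\mathbb EZ<2\lambda+2\lambda\sum_{j\ge0}(2/3)^j=8\lambda$, a contradiction. So some level $j$ has $\Pr[Z\ge2a_j]\ge3^{-j}$.

With probability at least $1-\xi/2$, that level draws an element with $m_i\ge\langle p,m\rangle-8\lambda+2a_j$. With probability at least $1-\xi/2$, all estimates are accurate. When both events occur, this element scores at least $\langle p,m\rangle-8\lambda$, and no score exceeds the true gain of its element. ∎

### 8.2 The Algorithm

We maintain the weights of Lemma 6.4. For $\omega\in[0,1]$, the operation $\mathrm{Update}(S,\omega)$ draws a fresh vector $X$ for $S$ by Lemma 6.3 and updates the weights with $Y=\omega X$. Once the sampler for $S$ is built, this takes $O(n)$ time.

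**Algorithm 3.** Start with $S_0=\emptyset$, and return the last set constructed.

* **If $k\le L$.** Let $\ell=\lceil L/k\rceil$ and $w_t=(1-1/k)^{k-t}$, with $w_k=1$. For $t=1,\dots,k$:
  1. Perform $\mathrm{Update}(S_{t-1},w_t)$ a total of $\ell$ times. Let $\bar p_t$ be the average of the distributions held just before these updates.
  2. Set $S_t=S_{t-1}+\mathrm{Select}(\bar p_t,S_{t-1},\delta/(2k))$.
* **If $k>L$.** Write $k=b_1+\dots+b_L$ with positive integers $b_t\le b:=\lceil k/L\rceil$. Let $w_t=\prod_{s=t}^L(1+b_s/k)^{-1}$, with $w_{L+1}=1$. For $t=1,\dots,L$:
  1. Draw $b_t$ independent elements from the current distribution $p_t$. Add them to $S_{t-1}$ to form $S_t$.
  2. Perform $\mathrm{Update}(S_t,w_tb_t/b)$.

**Theorem 8.2** (Formal version of Theorem 1.2(a)). *Let $f$ be monotone and submodular with a normalized quadratic embedding, and let $\kappa=\min\{k,L\}$. Algorithm 3 makes $\kappa$ calls and runs in time*
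$$O\big(\epsilon^{-2}(n+\kappa\log(2\kappa/\delta))\log(2n/\delta)+\kappa d^2\big).$$
*Its output $S$ has $|S|\le k$, and $f(S)\ge(1-1/e)\mathrm{OPT}-\epsilon k$ with probability at least $1-\delta$.*

*Proof.* The algorithm builds $\kappa$ samplers and performs between $L$ and $2L$ updates. In the first case it also runs Select $k$ times. In the second it builds $L$ alias tables and draws $k\le n$ elements. This gives the cost. Write $f_t=f(S_t)$.

*Case $k\le L$.* In Lemma 6.4, bound the maximum from below by the average over $S^*$, and apply (1). After dividing by $\ell$, we get, with probability at least $1-\delta/2$,
$$\sum_tw_t\langle\bar p_t,m(S_{t-1})\rangle\ge\sum_t\frac{w_t}k(\mathrm{OPT}-f_{t-1})-4\lambda k.$$
With probability at least $1-\delta/2$, every run of Select succeeds. Then $f_t-f_{t-1}\ge\langle\bar p_t,m(S_{t-1})\rangle-8\lambda$ for all $t$. Combining the two inequalities gives
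$$\sum_tw_t\big(f_t-(1-1/k)f_{t-1}\big)\ge\frac{\mathrm{OPT}}k\sum_tw_t-12\lambda k.$$
The left side telescopes to $f_k$. On the right, $\frac1k\sum_tw_t=1-(1-1/k)^k\ge1-1/e$.

*Case $k>L$.* Expose the $k$ drawn elements one at a time. Consider a draw in round $t$, made when the current set is $S'$. Its gain lies in $[0,1]$ and has conditional mean $\langle p_t,m(S')\rangle$. On every outcome $S'\subseteq S_t$, so this mean is at least $\langle p_t,m(S_t)\rangle$.

Apply the Azuma–Hoeffding inequality to the gains weighted by $w_t\le1$. With probability at least $1-e^{-2\lambda^2k}\ge1-\delta/2$,
$$\sum_tw_t(f_t-f_{t-1})\ge\sum_tw_tb_t\langle p_t,m(S_t)\rangle-\lambda k.$$

The set $S_t$ is fixed before the $t$-th update vector is drawn. So Lemma 6.4 applies with $\mu_t=(w_tb_t/b)\,m(S_t)$. Using (1) and $bL\le2k$, we get, with probability at least $1-\delta/2$,
$$\sum_tw_tb_t\langle p_t,m(S_t)\rangle\ge\sum_t\frac{w_tb_t}k(\mathrm{OPT}-f_t)-8\lambda k.$$
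Since $w_tb_t/k=w_{t+1}-w_t$, the two inequalities give
$$f_L=\sum_t(w_{t+1}f_t-w_tf_{t-1})\ge(1-w_1)\mathrm{OPT}-9\lambda k.$$
Finally, $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, so $w_1\le e^{-1+b/(2k)}\le e^{-1+1/L}\le1/e+1/L$. As $\mathrm{OPT}/L\le\lambda k$, we conclude that $f_L\ge(1-1/e)\mathrm{OPT}-10\lambda k$. ∎

## 9 Lower Bounds

Both theorems below concern the worst-case cost of randomized algorithms that succeed with probability at least $2/3$ on every monotone submodular instance.

### 9.1 Calls Needed to Beat $1-1/e$

We use a hidden-set construction in the style of [NW78, Von13, LLV20]. Our hidden set is a union of a few public blocks. This allows an embedding of small dimension, or of small norm, whose vectors reveal nothing about the hidden set.

**Theorem 9.1.** *For each $\gamma\in(0,1/e]$ there are constants $c,C>0$ such that the following hold.*

1. *If $d\ge C$, $k\ge d^2$ and $n\ge Ck$, then achieving value $(1-1/e+\gamma)\mathrm{OPT}$ on $d$-dimensional embeddings needs at least $2^{cd^2}$ calls.*
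2. *If $k$, $n/k$ and $1/\epsilon$ are at least $C$, then achieving value $(1-1/e+\gamma)\mathrm{OPT}-\epsilon k$ on normalized embeddings needs at least $(n/k)^{c\min\{k,\epsilon^{-2}\}}$ calls. This holds even for diagonal PSD matrices $h(S)$ of dimension $O(n/(k\epsilon^2))$.*

*Proof.* Put $\beta=\gamma/4$ and $q_0=\lceil(2e\ln(1/\beta)/\beta)^2\rceil$. Let $r$ and $q$ be integers with $2\le r\le\beta k$ and $q_0\le q\le n/k$.

*The function.* Form $r$ groups, each with $q$ blocks of size $\lfloor k/r\rfloor$, with all blocks disjoint. The leftover elements form one more block. Choose one block from each group, uniformly and independently, and let $H$ be their union. Then $(1-\beta)k\le|H|\le k$. Define
$$\phi(x)=\begin{cases}e^{-x}&0\le x\le\beta,\\ e^{-\beta}\max\{0,1+\beta-x\}&x>\beta,\end{cases}\qquad G(x,y)=\min\{1-\phi(x)e^{-y},\,1-\beta\}.$$
For a set $S$, put $x=|S\cap H|/k$, $y=|S\setminus H|/k$ and $f_H(S)=G(x,y)$.

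The function $\phi$ is nonnegative, nonincreasing, convex and $1$-Lipschitz. So the increments of $1-\phi(x)e^{-y}$ in either variable are nonnegative and nonincreasing in both variables. Truncating a monotone submodular function at a constant preserves both properties. Thus $f_H$ is monotone and submodular.

The gains of a new element outside $H$ and inside $H$ are, respectively,
$$a(S)=G(x,y+1/k)-G(x,y),\qquad a'(S)=G(x+1/k,y)-G(x,y).$$
Since $e^x\phi(x)$ is nonincreasing, we have $0\le a\le a'\le1/k$. Since $\phi(1-\beta)\le2\beta$, the optimum $\mathrm{OPT}_H$ of $f_H$ is at least $1-2\beta$. Hence
$$(1-1/e+\gamma)\mathrm{OPT}_H-\beta\ge1-1/e+\gamma-3\beta>1-1/e.\tag{6}$$

*Typical sets.* Call $S$ *typical* if $|S|\ge k\ln(1/\beta)$ or $x\le\beta/2$. Let $G_0(s)=\min\{1-e^{-s},1-\beta\}$. Because $\phi(x)\le e^{-x}$ and $1/k\le\beta/2$, a typical set satisfies
$$f_H(S)=G_0(|S|/k),\qquad a(S)=a'(S)=G_0((|S|+1)/k)-G_0(|S|/k).\tag{7}$$
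In particular, a typical set of size at most $k$ has value at most $1-1/e$.

Fix $S$ with $|S|<k\ln(1/\beta)$. Then $rx$ is a sum of $r$ independent variables in $[0,1]$, with mean $\mu\le r\ln(1/\beta)/q$. The Chernoff bound $\Pr[rx\ge t]\le(e\mu/t)^t$, with $t=\beta r/2$, gives
$$\Pr[S\text{ is not typical}]\le\Big(\frac{2e\ln(1/\beta)}{\beta q}\Big)^{\beta r/2}\le q^{-\beta r/4}.$$

*Counting calls.* In both embeddings below, the vectors $u_i$ do not depend on $H$. Moreover, for typical $S$, equation (7) determines $h(S)$ from $|S|$ alone.

Fix the coins of an algorithm that makes at most $Q$ calls, and answer its calls as if every set were typical. The queried sets and the output are then at most $Q+1$ sets that do not depend on $H$. If all of them are typical, the true run is identical and its output has $f_H\le1-1/e$. So exceeding $1-1/e$ with probability $2/3$ requires
$$Q+1\ge\tfrac23\,q^{\beta r/4}.\tag{8}$$

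*Part 1.* Take $q=q_0$ and $r=\lfloor(\binom d2-1)/q_0\rfloor$. Then $r\le d^2/q_0\le\beta k$, and $r\ge2$ for large $C$. Assign distinct pairs $\{j,j'\}\subseteq[d]$ to the $qr+1$ blocks. Give the elements of a block the vector $e_j+e_{j'}$.

Let $h(S)$ be symmetric with zero diagonal. Its $(j,j')$ entry is $a'(S)/2$ if that pair belongs to a chosen block, and $a(S)/2$ otherwise. This is a quadratic embedding of $f_H$. Inequalities (6) and (8) give the claim.

*Part 2.* Take $q=\lfloor n/k\rfloor$ and $r=\lfloor\min\{\beta k,\beta^2/(4\epsilon^2)\}\rfloor$. Use coordinates $0,1,\dots,qr+1$, and give the elements of block $j\ge1$ the vector $(e_0+e_j)/\sqrt2$. Set
$$h(S)=\frac k{\sqrt r}\Big(a(S)\,e_0e_0^\top+(a'(S)-a(S))\sum_{j\text{ chosen}}e_je_j^\top\Big).$$
This matrix is diagonal and PSD, and $\|h(S)\|_F^2\le k^2(a^2+(a'-a)^2)\le(ka')^2\le1$. It embeds $f=kf_H/(2\sqrt r)$. An additive error of $\epsilon k$ for $f$ is an error of $2\epsilon\sqrt r\le\beta$ for $f_H$. Again (6) and (8) give the claim. ∎

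### 9.2 Time Needed to Reach $1-1/e$

This bound uses planted coordinates, as the lower bounds of [CHW12] do.

**Theorem 9.2.** *Let $\epsilon\le1/10$ and $n\ge100k$. Achieving value $(1-1/e)\mathrm{OPT}-\epsilon k$ on normalized embeddings requires reading $\Omega(n\min\{d,\epsilon^{-2}\})$ entries of the vectors $u_i$.*

*Proof.* Let $r=\min\{d,\lfloor1/(100\epsilon^2)\rfloor\}$ and $q=\lfloor n/k\rfloor$. For every $S$, let $h(S)=r^{-1/2}\sum_{j\le r}e_je_j^\top$, so that calls carry no information.

Form $k$ disjoint groups of $q$ elements. Each group has $qr$ entries in its first $r$ coordinates. Independently in each group, set one of these entries, chosen uniformly, to $1$. All other entries are $0$.

Then $f(S)$ is $r^{-1/2}$ times the number of nonzero vectors in $S$. A successful output contains at least $(1-1/e-\epsilon\sqrt r)k>k/2$ nonzero vectors.

Suppose an algorithm reads at most $kqr/100$ entries. Let it also read the first $r$ entries of each vector in its output. It now reads at most $kqr/50$ entries, and on success it has found more than $k/2$ ones.

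Fix a group, and condition on the coins and on all other groups. Until the one in this group is found, the sequence of reads is fixed. So the first $\lfloor qr/8\rfloor$ reads in the group find it with probability at most $1/8$. At most $8k/50$ groups receive more than $qr/8$ reads.

The expected number of ones found is therefore at most $k/8+8k/50<0.3k$. By Markov's inequality, the success probability is below $0.6$. Since $kq\ge n/2$, the bound follows. ∎

## 10 Conclusion

A quadratic embedding of fixed dimension gives monotone submodular maximization a deterministic linear-time approximation scheme. For normalized embeddings of unrestricted dimension, the cost changes sharply at ratio $1-1/e$. That ratio takes $\widetilde O(\epsilon^{-2}(n+d^2))$ time. In the parameter range of Theorem 9.1, every larger constant ratio, including $1$, takes $(n/k)^{\Theta(\min\{k,\epsilon^{-2}\})}$ calls.

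We do not know whether the last term of the running time in Theorem 7.4, which occurs only for $k=O((d/\epsilon)^4)$, can be reduced to $(2d/\epsilon)^{O(d^2)}$. We also leave open the optimal number of calls at ratio $1-1/e$.

## Appendix A. Omitted Proofs from Section 6

**Proof of Lemma 6.1.** Let $r\le D$ be the rank of the vectors indexed by $E$. If $r=0$, take $B=\emptyset$. Otherwise choose $r$ vectors in turn, each as far as possible from the span of the earlier ones. Let $\rho_1,\dots,\rho_r$ be these distances.

In the resulting Gram–Schmidt basis, the $j$-th coordinate of every $v_i$ with $i\in E$ has absolute value at most $\rho_j$. So any $r$ of these vectors have absolute determinant at most $r!\prod_j\rho_j$. The chosen ones have absolute determinant $\prod_j\rho_j$.

While some coefficient in the current basis has $|c_{i,b}|>2$, replace $b$ by $i$. By Cramer's rule this more than doubles the absolute determinant. There are at most $\log_2(r!)$ replacements, and each takes time $|E|\cdot\mathrm{poly}(D)$. ∎

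**Proof of Lemma 6.2.** Start with $A=\emptyset$. Scan $[n]$, adding $i$ whenever $\Delta_f(i|A)\ge f(A)/k$, and maintain $f(A)$ along the way. At the end, every rejected element has gain at most $f(A)/k$. By (1), $\mathrm{OPT}\le2f(A)$.

If $|A|\le k$, then $f(A)\le\mathrm{OPT}$. Otherwise let $A'$ consist of the last $k$ elements added. Each gained at least $f(A\setminus A')/k$, so $f(A)\ge2f(A\setminus A')$. By submodularity,
$$\mathrm{OPT}\ge f(A')\ge f(A)-f(A\setminus A')\ge f(A)/2.$$
Take $\Gamma=2f(A)$. ∎

**Proof of Lemma 6.3.** Let $M=h(S)$. If $M=0$, take $X=0$. Otherwise build an alias table that draws a pair $(j,j')$ with probability $M_{jj'}^2/\|M\|_F^2$. Put $X_i=0$ for $i\in S$, and
$$X_i=\|M\|_F^2\,u_{i,j}u_{i,j'}/M_{jj'}\qquad\text{for }i\notin S.$$
For $i\notin S$ we get $\mathbb EX_i=u_i^\top Mu_i$ and $\mathbb EX_i^2\le\|M\|_F^2\|u_i\|^4\le1$.

By Chebyshev's inequality, the mean of $\lceil4/a^2\rceil$ copies is within $a$ of $m_i(S)$ with probability at least $3/4$. Take the median of $O(\log(1/\xi))$ such means. ∎

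**Proof of Lemma 6.4.** We use a two-sided moment bound of the kind in [Cat12]. Let $\rho(z)=1+z+z^2>0$. Since $\rho(z)\rho(-z)=1+z^2+z^4\ge1$, we have $1/\rho(z)\le\rho(-z)$.

Write $\mathbb E_t$ for expectation conditioned on everything before the draw of $Y_t$. Using $1+z\le e^z$,
$$\mathbb E_t\frac{\|W_{t+1}\|_1}{\|W_t\|_1}\le e^{\lambda\langle p_t,\mu_t\rangle+\lambda^2},\qquad\mathbb E_t\frac{W_{t,i}}{W_{t+1,i}}\le e^{-\lambda\mu_{t,i}+\lambda^2}.$$
Define
$$P=\|W_{N+1}\|_1\,e^{-\lambda\sum_t\langle p_t,\mu_t\rangle-\lambda^2N},\qquad P_i=W_{N+1,i}^{-1}\,e^{\lambda\sum_t\mu_{t,i}-\lambda^2N}.$$
Iterating the two bounds gives $\mathbb EP\le n$ and $\mathbb E\sum_iP_i\le n$. By Markov's inequality, with probability at least $1-\delta/2$, both $P$ and $\sum_iP_i$ are at most $4n/\delta$.

On this event, take the logarithm of $PP_i$ and use $\|W_{N+1}\|_1\ge W_{N+1,i}$. For every $i$,
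$$\lambda\sum_t\big(\mu_{t,i}-\langle p_t,\mu_t\rangle\big)\le2\lambda^2N+2\ln(4n/\delta)\le4\lambda^2N.\qquad∎$$
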